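\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\co}{\operatorname{co}}
\newcommand{\cc}{\operatorname{cc}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title[Approximate contractibility of the solution sets]{Approximate contractibility of the solution sets for nonconvex separable set optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the topology of the solution sets of set optimization problems with no convexity assumption on the objective. The objective is the Minkowski average of $N$ continuous compact-valued mappings, each defined on its own contractible set, with values in a fixed compact convex subset of a Banach space. For the $l$-, $u$- and $p$-relations, we show that the weak minimal solution set can be contracted to a point through $\delta_N$-approximate solutions, where $\delta_N\to0$. In $\R^m$ we obtain $\delta_N=O(N^{-2/(m+1)})$, and we prove that this exponent is optimal for the $l$- and $u$-relations. The main tool is a homotopy version of the Shapley--Folkman theorem in normed spaces, in which widths of Urysohn type replace the dimension. Its error bound is optimal, up to an absolute constant, for every $N$ and every centrally symmetric compact convex set. Finally, we apply the results to separable vector optimization problems.
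\end{abstract}

\maketitle

\section{Introduction}

A basic question about an optimization problem with many solutions is whether one can pass continuously between them while remaining optimal, or nearly so. Contractibility gives a strong positive answer, since all solutions are then moved at once. For convex vector optimization, theorems of this kind go back to Peleg \cite{Peleg} and Luc \cite{Luc}.

For set optimization, Han, Wang and Huang \cite{HWH} proved arcwise connectedness of solution sets. Han obtained connectedness of weak $p$-minimal solution sets \cite{Han20} and of approximate solution sets \cite{Han22}. Chen and Han \cite{CH} took up contractibility. They proved it for the $l$- and $u$-relations when the feasible set is compact and starshaped and the objective is strictly quasi cone-convexlike, under suitable assumptions on continuity and on the values. These results rest on generalized convexity, and it is natural to ask what remains true without it.

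The classical substitute for convexity is aggregation. By the Shapley--Folkman theorem \cite{Starr}, an average of $N$ subsets of the unit ball of $\R^m$ lies within $O(m/N)$ of its convex hull. Aubin and Ekeland \cite{AE} deduced that large separable problems have small duality gaps; see \cite{UB,KCA,DX} for later developments. These theorems concern values and individual solutions. On the topological side, there are continuous versions of Lyapunov's convexity theorem for a continuum of summands \cite{Fry,BC}, and approximate path-connectedness results for wide neural networks \cite{FB}. Set optimization presents a further difficulty. Even for two criteria, its values range over an infinite-dimensional family of sets, so that a bound in terms of the dimension gives no information.

We prove a Shapley--Folkman theorem which is both topological and infinite-dimensional. Let $\Omega$ be a compact convex subset of a normed space, and let $a_D(\Omega)$ be the accuracy with which $D$ continuous real parameters can determine a point of $\Omega$. Consider the average of $N$ continuous maps from contractible spaces into $\Omega$. We show that it is a homotopy equivalence onto the convex hull of its range, with all errors bounded by an absolute multiple of
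$$\omega_N(\Omega)=\inf_{D\ge1}\Big(a_D(\Omega)+\frac DN\diam\Omega\Big).$$
For every centrally symmetric $\Omega$ there is a matching lower bound.

We then consider set optimization problems whose objective is an average of $N$ continuous compact-valued mappings on contractible sets, with values in a fixed compact convex set. Their weak minimal solution sets are contractible within sets of approximate solutions, with a tolerance that tends to zero as $N\to\infty$. In contrast with \cite{CH}, some tolerance is necessary, because the exact solution set may be disconnected. In $\R^m$, the worst-case tolerance for the $l$- and $u$-relations has exact order $N^{-2/(m+1)}$, whereas for vector optimization it is $O(m/N)$.

Section 2 contains definitions and auxiliary facts. In Section 3, we round continuous families of mixed decisions. In Section 4, we prove the Shapley--Folkman theorem and its optimality. Section 5 treats the $l$-, $u$- and $p$-solution sets, and Section 6 shows that the exponent is optimal for the first two. Section 7 deals with vector optimization.

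\section{Preliminaries}

Let $Y$ be a Banach space with closed unit ball $B_Y$, and let $C\subseteq Y$ be a closed convex pointed cone with nonempty interior. We fix $e\in\inte C$, scaled so that $e+B_Y\subseteq C$. We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, sum and maximum norms. Continuity of compact-valued mappings refers to the Hausdorff distance $d_H$.

\begin{definition}\cite{KTH,Han20}
For nonempty compact sets $A,A'\subseteq Y$, put
\begin{align*}
A\le^lA'&\iff A'\subseteq A+C,& A\ll^lA'&\iff A'\subseteq A+\inte C,\\
A\le^uA'&\iff A\subseteq A'-C,& A\ll^uA'&\iff A\subseteq A'-\inte C.
\end{align*}
We write $A\le^pA'$ if $A=A'$ or $A\subseteq b-C$ for some $b\in A'$. We write $A\ll^pA'$ if $A\subseteq b-\inte C$ for some $b\in A'$.
\end{definition}

Let $F$ assign uniformly bounded nonempty compact subsets of $Y$ to the points of a nonempty topological space $K$. We consider the problem
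\begin{center}(SOP)\quad $\min F(x)$\quad subject to\quad $x\in K$.\end{center}

\begin{definition}
Let $s\in\{l,u,p\}$ and $\varepsilon\ge0$. The set $E_s$ of $s$-minimal solutions consists of all $x\in K$ such that $F(y)\le^sF(x)$ implies $F(x)\le^sF(y)$ for $y\in K$. The set of weak $\varepsilon$-approximate solutions is
$$W_s^\varepsilon=\{x\in K:\text{there is no }y\in K\text{ with }F(y)+\varepsilon e\ll^sF(x)\}.$$
\end{definition}

\begin{remark}
If $A\ll^sA'$, then a nonzero positive functional has a strictly smaller minimum (for $s=l$) or maximum (for $s=u,p$) on $A$ than on $A'$. Thus $A'\le^sA$ fails. It follows that $W_s^0$ is the weak $s$-minimal solution set of \cite{CH} and that $E_s\subseteq W_s^0$.
\end{remark}

For a nonempty compact set $A\subseteq Y$, define the finite number
$$\Gamma_s(A)=\sup\{t\in\R:F(y)+te\ll^sA\text{ for some }y\in K\}.$$
Let $\preceq$ denote $\le^l$ if $s=l$, and $\le^u$ if $s=u$ or $s=p$. Note that $A\ll^sA'$ implies $A\preceq A'$.

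\begin{lemma}\label{gap}
We have $W_s^\varepsilon=\{x:\Gamma_s(F(x))\le\varepsilon\}$. If $A+te\preceq A'$, then $\Gamma_s(A)+t\le\Gamma_s(A')$. If $d_H(A,A')\le t$, then $A\preceq A'+te$. In particular, $\Gamma_s$ is $1$-Lipschitz.
\end{lemma}

\begin{proof}
By compactness, the numbers $t$ in the definition of $\Gamma_s(A)$ form an open half-line. This gives the first assertion. The second holds because $A''\ll^sA\preceq A'$ implies $A''\ll^sA'$. The third follows from $e+B_Y\subseteq C$.
\end{proof}

\begin{definition}
A subset $S$ of a topological space $S'$ is \emph{contractible in} $S'$ if the inclusion $S\to S'$ is homotopic to a constant map.
\end{definition}

The following variant of the Urysohn width is essentially the nonlinear width of DeVore, Howard and Micchelli \cite{DHM}.

\begin{definition}
Let $\Omega$ be a compact convex subset of a normed space, with more than one point. For integers $D,N\ge1$, put
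$$a_D(\Omega)=\inf_\varphi\ \sup\{\|y-y'\|:\varphi(y)=\varphi(y')\},$$
where $\varphi$ runs over all continuous maps $\Omega\to\R^D$, and put
$$\omega_N(\Omega)=\inf_{D\ge1}\Big(a_D(\Omega)+\frac DN\diam\Omega\Big).$$
\end{definition}

The number $\omega_N(\Omega)$ is positive and monotone in $\Omega$. Taking for $\varphi$ the distances to the points of a fine finite net, we see that $a_D(\Omega)\to0$. Hence $\omega_N(\Omega)\to0$ as $N\to\infty$.

For a compact convex set $B\subseteq Y$, let $\cc(B)$ be the family of its nonempty compact convex subsets, with the metric $d_H$ and Minkowski combinations. Support functions identify $\cc(B)$, affinely and isometrically, with a compact convex subset of a normed space. The singletons form a copy of $B$, so $\omega_N(B)\le\omega_N(\cc(B))$. The next lemma uses a construction of Dudley \cite{Dud}.

\begin{lemma}\label{dudley}
If $B$ is the Euclidean unit ball of $\R^m$, then $\omega_N(\cc(B))\le\kappa_mN^{-2/(m+1)}$, where $\kappa_m$ depends only on $m$.
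\end{lemma}

\begin{proof}
For $0<r\le1$, take an $r$-net $b_1,\dots,b_n$ of the sphere of radius $2$, with $n=O_m(r^{1-m})$. Let $\varphi(Z)=(z_1,\dots,z_n)$, where $z_j$ is the point of $Z$ nearest to $b_j$. This map is continuous on $\cc(B)$.

Suppose that $\varphi(Z)=\varphi(Z')$. Let $u$ be a unit vector and let $z$ maximize $\langle u,\cdot\rangle$ on $Z$. There are $t\ge1$ and $j$ such that $b=z+tu$ has norm $2$ and $|b-b_j|\le r$. Since $\langle b_j-z_j,z-z_j\rangle\le0$, we get
$$0\le\langle u,z-z_j\rangle\le\langle b-z,z-z_j\rangle\le\langle b-b_j,z-z_j\rangle-|z-z_j|^2\le r^2.$$
As $z_j\in Z'$, this and the symmetric argument give $d_H(Z,Z')\le r^2$. Hence $\omega_N(\cc(B))\le r^2+2mn/N$. Take $r=N^{-1/(m+1)}$.
\end{proof}

\begin{lemma}[Sauer--Shelah \cite{Sauer}]\label{sauer}
If $\mathcal S\subseteq\{-1,1\}^n$ has more than $\sum_{j\le D}\binom nj$ elements, then there are $D+1$ coordinates on which $\mathcal S$ realizes all sign patterns.
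\end{lemma}

\begin{lemma}\label{neg}
Let $S\subseteq\R^k$ be compact. Let $Q(p)$, $p\in S$, be a continuous family of symmetric $n\times n$ matrices, each with at least $k+1$ negative eigenvalues. Then there is a continuous family of unit vectors $z(p)$ with $\langle Q(p)z(p),z(p)\rangle<0$.
\end{lemma}

\begin{proof}
Add a small positive multiple of the identity to $Q$ and approximate uniformly by polynomials. This gives a polynomial family of symmetric matrices $\widetilde Q$ which, on $S$, satisfies $\widetilde Q\ge Q$ and still has at least $k+1$ negative eigenvalues. Its negative part $\widetilde Q_-$ is continuous and semialgebraic. The semialgebraic set
$$\{(p,z)\in\R^k\times\R^n:\operatorname{rank}\widetilde Q_-(p)\ge k+1,\ \widetilde Q_-(p)z=0\}$$
has dimension at most $k+(n-k-1)<n$. Choose $z_0$ outside its projection to $\R^n$, and normalize $\widetilde Q_-(p)z_0$.
\end{proof}

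\section{Continuous rounding of mixed decisions}

In this section, we move a continuous family of probability vectors close to the vertices, while keeping their averages in $\Omega$ almost fixed.

Let $A_1,\dots,A_N$ be nonempty finite sets. Let $\Delta_i\subseteq\R^{A_i}$ be the probability simplex, with vertices $\mathbf 1_b$ for $b\in A_i$, and let $P=\prod_i\Delta_i$. For $w\in P$, put
$$I(w)=\sum_{i=1}^N(1-|w_i|^2).$$
Under $\E_w$, the symbol $\xi$ denotes a random vertex of $P$ with independent blocks, where $\xi_i=\mathbf 1_b$ with probability $w_{ib}$. If $\xi'$ is an independent copy of $\xi$, then
\begin{equation}\label{moments}
\E_w|\xi-w|^2=\tfrac12\,\E_w|\xi-w|_1=\E_w\#\{i:\xi_i\ne\xi_i'\}=I(w).
\end{equation}
Let $T=[0,1]^k$, where $k\ge0$.

A function always takes some value not exceeding its mean. The first lemma shows that, up to a controlled loss, such a value can be selected continuously. Moving along directions in which an exponential potential has small curvature is a device from discrepancy theory; see \cite{LRR}.

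\begin{lemma}\label{select}
Let $\nu:T\to P$ and $g:T\times P\to\R$ be continuous, with $|g(p,w)-g(p,w')|\le\frac12|w-w'|_1$. For each $\beta\in(0,1]$, there is a continuous map $w:T\to P$ such that
$$g(p,w(p))\le\E_{\nu(p)}g(p,\xi)+\beta I(\nu(p))+\frac{8k+22}{\beta^2},\qquad p\in T.$$
\end{lemma}

\begin{proof}
We may assume that $P$ is not a point. Put
$$Z_p(w)=\E_w\exp(\beta g(p,\xi)),\qquad\Phi_p(w)=\log Z_p(w)+\tfrac12\beta^2I(w).$$
The polynomial $Z_p$ is positive on $P$ and affine in each block $w_i$.

\emph{Step 1: directions.} Let $\mathcal E$ be the set of triples $(i,b,b')$, where $\{b,b'\}$ runs over the two-element subsets of $A_i$, each ordered in one fixed way. Put $\Lambda=\sqrt{2\,\#\mathcal E}$ and $\gamma=1/\#\mathcal E$. For $w\in P$ and $z\in\R^{\mathcal E}$, define $u=u(w,z)$ by
$$u_i=\sum_{b,b'}z_{ibb'}\,r_{ibb'}(\mathbf 1_b-\mathbf 1_{b'}),\qquad r_{ibb'}=\min\{\sqrt{w_{ib}w_{ib'}},\ \Lambda w_{ib}w_{ib'}\}.$$
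For $|z|=1$, we have
\begin{equation}\label{dirs}
|u_{ib}|\le\Lambda w_{ib},\qquad|u|^2\le\sum_{w_{ib}>0}\frac{u_{ib}^2}{w_{ib}}\le2,\qquad\sum_{\mathcal E}r_{ibb'}^2\ge\frac{I(w)-1}2.
\end{equation}
The middle estimate follows from the Cauchy--Schwarz inequality, since each pair has two members. The last one follows from $r_{ibb'}^2\ge w_{ib}w_{ib'}-\Lambda^{-2}$.

\emph{Step 2: curvature.} Consider the quadratic form
$$q(z)=\frac{Z_p''(w)[u,u]}{Z_p(w)}-\beta^2|u|^2.$$
It depends continuously on $(p,w)$, and $\Phi_p''(w)[u,u]\le q(z)$. Let $|z|=1$, and set $\zeta_i=u_{ib}/w_{ib}$ on the event $\xi_i=\mathbf 1_b$. Then $Z_p(w+tu)=\E_w[\exp(\beta g)\prod_i(1+t\zeta_i)]$. Changing one block of $\xi$ changes $\beta g$ by at most $1$, so $\E_w[\exp(\beta g)\mid\xi_i]\le3Z_p(w)$. By \eqref{dirs},
$$Z_p''(w)[u,u]=\E_w\Big[\exp(\beta g)\Big(\big(\textstyle\sum_i\zeta_i\big)^2-\sum_i\zeta_i^2\Big)\Big]\ge-6Z_p(w).$$
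Hence all eigenvalues of $q$ are at least $-8$. If $z$ is a coordinate vector, then $u$ lies in one block and $Z_p''(w)[u,u]=0$. Therefore
$$\operatorname{tr}q=-2\beta^2\sum_{\mathcal E}r_{ibb'}^2\le-\beta^2(I(w)-1).$$
If at most $k+2$ eigenvalues are below $-\gamma$, then $\operatorname{tr}q\ge-8k-17$. Consequently, $q$ has at least $k+3$ eigenvalues below $-\gamma$ whenever $I(w)\ge I_0:=1+(8k+18)/\beta^2$.

\emph{Step 3: descent.} Let $0<\eta\le1/\Lambda$, and let $w:T\to P$ be continuous. On the compact set where $I(w(p))\ge I_0$, the form
$$q(z)+\gamma|z|^2+\eta^{-4}\big((\Phi_p'(w)u)^2+(I'(w)u)^2\big)$$
has at least $k+1$ negative eigenvalues. Lemma \ref{neg} gives a continuous unit vector $z(p)$ on this set with
$$q(z)<-\gamma,\qquad|\Phi_p'(w)u|\le3\eta^2,\qquad|I'(w)u|\le3\eta^2.$$
Put $\theta=\min\{1,(I(w)-I_0)_+\}$ and $w^+=w+\eta\theta u$, with $w^+=w$ where $\theta=0$. The map $w^+$ is continuous, and it takes values in $P$ by \eqref{dirs}. Taylor's formula gives
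$$\Phi_p(w^+)\le\Phi_p(w)-\tfrac12\gamma\eta^2\theta^2+O(\eta^3),\qquad I(w^+)\le I(w)+3\eta^3,$$
where the error term is uniform on $T\times P$.

Choose $R$ with $\gamma R/2>\max_{T\times P}\Phi-\min_{T\times P}\Phi+1$. Starting from $\nu$, repeat this step $\lceil R\eta^{-2}\rceil$ times, and call the result $w$. For small $\eta$, the accumulated errors in both inequalities are less than $1$. Thus $\Phi_p(w(p))\le\Phi_p(\nu(p))+1$. If $I(w(p))>I_0+2$, then $\theta(p)=1$ at every step, which contradicts the choice of $R$. Hence $I(w(p))\le(8k+21)/\beta^2$.

\emph{Step 4: conclusion.} Under $\E_{\nu}$, where $\nu=\nu(p)$, reveal the blocks of $\xi$ in turn. The $i$-th martingale difference of $\beta g$ is bounded by $\beta$ and has conditional variance at most $\frac12\beta^2(1-|\nu_i|^2)$. Since $\exp t\le1+t+t^2$ for $|t|\le1$, we obtain $\log Z_p(\nu)\le\beta\E_\nu g+\frac12\beta^2I(\nu)$. By Jensen's inequality and Step 3,
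$$\beta\E_wg\le\Phi_p(w)\le\beta\E_\nu g+\beta^2I(\nu)+1.$$
Finally, $g(p,w)\le\E_wg+I(w)$ by \eqref{moments}. These estimates give the assertion.
\end{proof}

For the rest of this section, fix $D\ge1$, a number $a>a_D(\Omega)$, and points $v_{ib}\in\Omega$ for $b\in A_i$. Define the linear map $V(w)=\sum_{i,b}w_{ib}v_{ib}$. The counting argument in the next lemma follows an idea of Elton \cite{Elton}.

\begin{lemma}\label{signs}
Let $n\ge16D$ and $d_1,\dots,d_n\in\Omega-\Omega$. For at least half of the vectors $\tau\in\{-1,1\}^n$, there is $t\in[0,1]^n$ such that
$$\sum_it_i\ge\frac n{16},\qquad\Big\|\sum_it_i\tau_id_i\Big\|\le an.$$
\end{lemma}

\begin{proof}
Write $d_i=y_i-y_i'$ with $y_i,y_i'\in\Omega$. Choose a continuous $\varphi:\Omega\to\R^D$ whose fibers have diameter less than $a$. Fix any $D+1$ indices, and consider the vectors $\alpha$ supported on them with $|\alpha|_1=1$. They form a $D$-sphere. Apply the Borsuk--Ulam theorem to $\alpha\mapsto\varphi(\sum_i(\alpha_i^+y_i+\alpha_i^-y_i'))$. It gives such a vector $\alpha$ with
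\begin{equation}\label{BU}
\Big\|\sum_i\alpha_id_i\Big\|\le a.
\end{equation}
Call a sign pattern on a set of indices \emph{separated} if some functional $\ell$ of norm one satisfies $\tau_i\ell(d_i)>a$ at all these indices. By \eqref{BU}, on any $D+1$ indices some pattern is not separated. By Lemma \ref{sauer}, each set of indices carries at most $\sum_{j\le D}\binom nj$ separated patterns.

Suppose that no suitable $t$ exists for $\tau$. By the separation theorem, there is $\ell$ of norm one with $\sum_it_i\tau_i\ell(d_i)>an$ for all $t\in[0,1]^n$ satisfying $\sum_it_i\ge n/16$. The set $J=\{i:\tau_i\ell(d_i)\le a\}$ has fewer than $n/16$ elements, since otherwise its indicator would violate this inequality. Outside $J$, the pattern $\tau$ is separated. The binary entropy of $1/16$ is less than $0.34$, so $\sum_{j\le n/16}\binom nj\le2^{0.34n}$. Counting the choices of $J$, of the signs on $J$ and of the signs outside $J$, we find at most
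$$2^{0.34n}\,2^{n/16}\,2^{0.34n}\le2^{n-1}$$
such vectors $\tau$.
\end{proof}

\begin{lemma}\label{move}
Let $M\ge1$, and let $\nu\in P$ satisfy $I(\nu)\le M$. One can assign a vector $y(\xi)$ to each vertex $\xi$ so that $\nu+y(\xi)\in P$, $\|V(y(\xi))\|\le4aM$, and
$$\E_\nu y(\xi)=0,\qquad\E_\nu\langle y(\xi),\xi-\nu\rangle\ge\frac{I(\nu)}{64}-\frac D2.$$
\end{lemma}

\begin{proof}
For vertices $\xi,\xi'$, let $n$ be the number of blocks in which they differ. If $16D\le n\le4M$, choose, when possible, a vector $t\in[0,1]^N$ supported on these blocks such that
$$\sum_it_i\ge n/16,\qquad\big\|V\big((t_i(\xi_i-\xi_i'))_i\big)\big\|\le an.$$
In all other cases put $t=0$. Make the same choice for $(\xi,\xi')$ and $(\xi',\xi)$.

Let $y_i(\xi)$ be the mean of $t_i(\xi_i-\xi_i')$ over $\xi'$, drawn according to $\nu$. Then $\nu_i+y_i(\xi)$ is the mean of $t_i\xi_i+(1-t_i)\xi_i'$, so it lies in $\Delta_i$. The bound on $V(y(\xi))$ is clear, and $\E_\nu y(\xi)=0$ by symmetry. Hence $\E_\nu\langle y(\xi),\xi-\nu\rangle=\E_\nu\sum_it_i$.

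Given the unordered pairs $\{\xi_i,\xi_i'\}$, their orientations are independent and uniform. By Lemma \ref{signs}, the conditional mean of $\sum_it_i$ is at least $n/32$ when $16D\le n\le4M$. Also $\E_\nu n=I(\nu)$ and $\E_\nu n^2\le I(\nu)+I(\nu)^2\le2MI(\nu)$. Therefore
$$32\,\E_\nu\sum_it_i\ge I(\nu)-16D-\frac{\E_\nu n^2}{4M}\ge\frac{I(\nu)}2-16D.\qedhere$$
\end{proof}

We now reduce $I$ by a fixed factor and iterate, as in the partial coloring method \cite{Spencer}.

\begin{proposition}\label{round}
There is an absolute constant $c_1\ge1$ with the following property. If $M_0\ge c_1(D+k)$ and $\nu:T\to P$ is continuous, then there is a continuous map $\nu^*:T\to P$ such that, for all $p\in T$,
\begin{itemize}
\item[(i)] $I(\nu^*(p))\le20M_0$;
\item[(ii)] $\|V(\nu^*(p))-V(\nu(p))\|\le c_1aN$;
\item[(iii)] $\nu^*(p)=\nu(p)$ whenever $I(\nu(p))\le M_0$.
\end{itemize}
\end{proposition}

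\begin{proof}
Put $c=1/64$. Suppose that $I(\nu(p))\le M$ for all $p$, where $M\ge20M_0$. The compact convex sets
$$G_p=\{w'\in P:\|V(w'-\nu(p))\|\le4aM\}$$
depend continuously on $p$, since $\nu(p)$ satisfies the inequality strictly. Writing $\nu=\nu(p)$ and $y=w'-\nu$, define
\begin{align*}
L(p,w,w')&=I(w')+|y-c(w-\nu)|^2+\tfrac12c^2|w-\nu|^2\\
&=I(\nu)-2\langle\nu,y\rangle-2c\langle y,w-\nu\rangle+\tfrac32c^2|w-\nu|^2.
\end{align*}
Thus $L\ge I(w')$, and $L$ is affine in $w'$. The function $g(p,w)=\min_{w'\in G_p}L(p,w,w')$ is continuous. Its Lipschitz constant in $w$ with respect to $|\cdot|_1$ is at most $2c+3c^2<1/2$. By Lemma \ref{move} and \eqref{moments},
$$\E_\nu g(p,\xi)\le(1-c^2/2)I(\nu)+cD.$$
Take $w(p)$ from Lemma \ref{select} with $\beta=c^2/4$. Let $w'(p)$ be the unique minimizer of $L(p,w(p),w')+|w'|^2/N$ on $G_p$; it is continuous in $p$. If the absolute constant $c_1$ is large enough, then
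\begin{align*}
L(p,w(p),w'(p))&\le(1-c^2/4)I(\nu)+cD+16c^{-4}(8k+22)+1\\
&\le(1-c^2/4)I(\nu)+c^2M/8.
\end{align*}

Choose a continuous $\theta:T\to[0,1]$ which equals $0$ where $I(\nu)\le M/20$ and $1$ where $I(\nu)\ge M/10$. Put $\nu^+=\nu+\theta(w'-\nu)\in G_p$. Where $\theta=1$, we have $I(\nu^+)\le(1-c^2/8)M$. Elsewhere $I(\nu)\le M/10$, so $L(p,w,w')\le M/8$ and
$$L(p,w,\nu)\le I(\nu)+3L(p,w,w')\le M/2.$$
Since $L$ is affine in its last argument, $I(\nu^+)\le M/2$ at these points. Hence $I(\nu^+)\le(1-c^2/8)M$ on all of $T$.

Apply this construction successively with $M=N(1-c^2/8)^j$, $j=0,1,\dots$, as long as $M\ge20M_0$. Properties (i) and (iii) follow. The total change of $V$ is at most $32aN/c^2$, which gives (ii) if $c_1\ge32/c^2$.
\end{proof}

\section{A topological Shapley--Folkman theorem in normed spaces}

In this section, $\Omega$ is a compact convex subset of a normed space, with $\rho=\diam\Omega>0$.

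\begin{theorem}\label{SF}
There is an absolute constant $c_0$ for which the following statements hold with $\delta=c_0\,\omega_N(\Omega)$.
\begin{itemize}
\item[(i)] If $S_1,\dots,S_N\subseteq\Omega$ are nonempty, then $\frac1N\sum_iS_i$ is within Hausdorff distance $\delta$ of its convex hull.
\item[(ii)] Let $K_1,\dots,K_N$ be contractible topological spaces, and let $f_i:K_i\to\Omega$ be continuous. Put $K=\prod_iK_i$ and $f(x)=\frac1N\sum_if_i(x_i)$. Then there are continuous maps $\sigma:\co f(K)\to K$ and $H:K\times[0,1]\to K$ such that $H(x,0)=x$, $H(x,1)=\sigma(f(x))$, and
$$\|f(\sigma(q))-q\|\le\delta,\qquad\|f(H(x,t))-f(x)\|\le\delta$$
for all $q\in\co f(K)$, $x\in K$ and $t\in[0,1]$.
\end{itemize}
\end{theorem}

\begin{proof}
Choose $D$ and $a>a_D(\Omega)$ with $a+\rho D/N\le2\omega_N(\Omega)$. It suffices to bound each error by an absolute multiple of $a+\rho D/N$.

(i) A point of the convex hull has the form $V(\nu)/N$, with finitely many points $v_{ib}\in S_i$. Apply Proposition \ref{round} with $k=0$ and $M_0=c_1D$. Then replace each $\nu_i^*$ by a vertex of largest weight. Since $1-\max_b\nu^*_{ib}\le1-|\nu_i^*|^2$, the total change of $V$ is at most $c_1aN+20c_1\rho D$.

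(ii) \emph{Step 1: from mixed to actual decisions.} Choose finite sets $A_i\subseteq K_i$ such that the points $v_{ib}=f_i(b)$, $b\in A_i$, form an $a$-net of $f_i(K_i)$. Let $h_i$ be a contraction of $K_i$, with $h_i(\cdot,1)$ the identity and $h_i(\cdot,0)=o_i$. Define $\pi_i:\Delta_i\to K_i$ by
$$\pi_i(w_i)=h_i\big(b,\min\{1,4w_{ib}-2\}\big)\quad\text{if }w_{ib}\ge1/2,$$
and by $\pi_i(w_i)=o_i$ if there is no such $b$. This map is well defined and continuous, and it equals $b$ when $w_{ib}\ge3/4$. Hence
\begin{equation}\label{pure}
\Big\|f_i(\pi_i(w_i))-\sum_bw_{ib}v_{ib}\Big\|\le4\rho\big(1-\max_bw_{ib}\big)\le4\rho(1-|w_i|^2).
\end{equation}

\emph{Step 2: approximate right inverses.} Choose a continuous $\varphi:\Omega\to[0,1]^D$ whose fibers have diameter less than $a$. By compactness, there is $r>0$ such that $|\varphi(y)-\varphi(y')|<r$ implies $\|y-y'\|<a$. For $1\le j\le N$, put
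$$P_j=\prod_{i\le j}\Delta_i,\qquad Q_j=\frac1j\sum_{i\le j}\co f_i(K_i)\subseteq\Omega.$$
We use the symbols $V$ and $I$ on each $P_j$.

Cover the closure of $\varphi(Q_j)$ by finitely many open balls of radius $r$ with centers $\varphi(y_n)$, where $y_n\in Q_j$. To each ball assign a point $w^n\in P_j$ with $\|V(w^n)-jy_n\|\le ja$. Assign an arbitrary point of $P_j$ to the complement of that closure. A subordinate partition of unity gives a continuous $\nu_j:[0,1]^D\to P_j$ with $\|V(\nu_j(\varphi(q)))-jq\|\le2ja$ for $q\in Q_j$.

Put $M_1=c_1(3D+1)$. Proposition \ref{round} turns $\nu_j$ into a continuous map $s_j$ with
\begin{equation}\label{section}
I(s_j)\le20M_1,\qquad\|V(s_j(\varphi(q)))-jq\|\le(2+c_1)aN\quad(q\in Q_j).
\end{equation}
On $Q_N=\co f(K)$, define $\sigma(q)_i=\pi_i(s_N(\varphi(q))_i)$. The required estimate for $\sigma$ follows from \eqref{pure} and \eqref{section}.

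\emph{Step 3: the homotopy.} For $j\ge2$, let $s_j^-$ consist of the first $j-1$ blocks of $s_j$. Apply Proposition \ref{round}, with $k=2D+1$ and $M_0=20M_1$, to the map
$$(z,z',t)\longmapsto(1-t)s_{j-1}(z)+ts_j^-(z')\in P_{j-1}.$$
We obtain a continuous map $\mu_j$ with $I(\mu_j)\le400M_1$. By part (iii) of the proposition, it equals $s_{j-1}(z)$ at $t=0$ and $s_j^-(z')$ at $t=1$.

For $x\in K$, put $q_j=\frac1j\sum_{i\le j}f_i(x_i)$ and $z_j=\varphi(q_j)$. The homotopy has $N$ stages. At time $t\in[0,1]$ of stage $j$:
\begin{itemize}
\item each coordinate $i<j$ equals $\pi_i(\mu_j(z_{j-1},z_j,t)_i)$;
\item coordinate $j$ moves along $h_j$ from $x_j$ to $o_j$, and then from $o_j$ to $\pi_j(s_j(z_j)_j)$;
\item each coordinate $i>j$ equals $x_i$.
\end{itemize}
The stages fit together to form a continuous homotopy from $x$ to $\sigma(f(x))$. By \eqref{section}, both $V(s_{j-1}(z_{j-1}))$ and $V(s_j^-(z_j))$ lie within $(2+c_1)aN+\rho$ of $\sum_{i<j}f_i(x_i)$. Together with Proposition \ref{round}(ii) and \eqref{pure}, this gives
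$$N\|f(H(x,t))-f(x)\|\le(2+2c_1)aN+2\rho+1600\rho M_1.\qedhere$$
\end{proof}

The next theorem shows that $\omega_N(\Omega)$ is the correct quantity for each individual symmetric set $\Omega$.

\begin{theorem}\label{SFsharp}
Let $\Omega=-\Omega$ and $N\ge1$. Suppose that the conclusion of Theorem \ref{SF}\textup{(ii)} holds with a number $\delta$ for all compact starshaped sets $K_i$ and all continuous maps $f_i:K_i\to\Omega$. Then $\delta\ge\omega_N(\Omega)/28$.
\end{theorem}

\begin{proof}
By scaling, assume that $\rho=2$. Choose $v_0\in\Omega$ and a functional $\ell$ with $\|v_0\|=\|\ell\|=\ell(v_0)=1$.

First take $K_i=[-1,1]$ and $f_i(t)=(1-|t|)v_0$. The points $\pm(1,\dots,1)$ have value $0$, so $H$ joins them by a path on which $\|f\|\le\delta$. Some coordinate vanishes along this path. Hence $\delta\ge1/N$.

Next let $\Omega_0=\Omega\cap\ker\ell$. Using a finite net and a partition of unity, choose a finite set $A\subseteq\Omega_0$ and a continuous map $S:\Omega_0\to\co A$ with $\|S(y)-y\|\le\delta$. Let each $K_i$ be the starshaped tree $\bigcup_{b\in A}[b,v_0]$, and let $f_i$ be the inclusion. For $y\in\Omega_0$, write the coordinates of $x=\sigma(S(y))$ as $x_i=(1-t_i)b_i+t_iv_0$. Applying $\ell$, we get $\sum_it_i\le\delta N$.

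Replace each $t_i$ by $(2t_i-1)_+$. This moves $x_i$ by at most $2t_i$. The resulting point $\widetilde x$ depends continuously on $y$ and satisfies $\|f(\widetilde x)-y\|\le4\delta$. At most $n=\lfloor2\delta N\rfloor$ of its coordinates lie outside $A$. Thus $\widetilde x$ ranges over a polyhedron of dimension at most $n$, which embeds in $\R^{2n+1}$. We obtain a continuous $\varphi_0:\Omega_0\to\R^{2n+1}$ whose fibers have diameter at most $8\delta$.

For $y\in\Omega$, the point $(y-\ell(y)v_0)/2$ lies in $\Omega_0$. The map
$$y\longmapsto\big(\ell(y),\ \varphi_0((y-\ell(y)v_0)/2)\big)$$
shows that $a_{2n+2}(\Omega)\le16\delta$. Therefore $\omega_N(\Omega)\le16\delta+2(2n+2)/N\le28\delta$.
\end{proof}

\begin{remark}
Let $\Omega$ be the Euclidean unit ball of $\R^d$. The distance in Theorem \ref{SF}(i) is then $O(N^{-1/2})$, uniformly in $d$ \cite{Cassels}. However, the Borsuk--Ulam theorem gives $a_D(\Omega)=2$ for $D<d$, so $\omega_N(\Omega)\ge2\min\{1,d/N\}$. By Theorem \ref{SFsharp}, the error in (ii) is therefore not controlled by the error in (i).
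\end{remark}

\section{Approximate contractibility of the $l$-, $u$- and $p$-solution sets}

In this section, we apply Theorem \ref{SF} to (SOP) under the following assumption.

\medskip
\noindent\textbf{(A)} The spaces $K_1,\dots,K_N$ are contractible, and $B\subseteq Y$ is a compact convex set with more than one point. Each $F_i$ is a continuous mapping from $K_i$ to the nonempty compact subsets of $B$, and
$$K=\prod_{i=1}^NK_i,\qquad F(x)=\frac1N\sum_{i=1}^NF_i(x_i).$$

For example, the sets $K_i$ may be starshaped. No convexity is required of the mappings $F_i$ or of their values.

Let $f_i(x_i)\in\cc(B)$ be the closed convex hull of $F_i(x_i)$. The maps $f_i$ are continuous, and $f(x)=\frac1N\sum_if_i(x_i)$ is the closed convex hull of $F(x)$. Let $\mathcal Q\subseteq\cc(B)$ be the family of all Minkowski convex combinations of the sets $f(x)$. The proof of the next lemma adapts the homotopy of Chen and Han \cite{CH} to approximate solutions.

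\begin{lemma}\label{relaxed}
Assume \textup{(A)}. For $\varepsilon>0$ and $s\in\{l,u,p\}$, the set $\mathcal W^\varepsilon=\{Z\in\mathcal Q:\Gamma_s(Z)\le\varepsilon\}$ is contractible.
\end{lemma}

\begin{proof}
For $Z_0\in\mathcal Q$, choose $y\in K$ with $F(y)+(\Gamma_s(Z_0)-\varepsilon/3)e\ll^sZ_0$. Then $Z'=f(y)$ satisfies $Z'+(\Gamma_s(Z_0)-\varepsilon/3)e\preceq Z_0$. For $s=l$ this holds because $Z'\supseteq F(y)$, and for $s=u,p$ because $Z_0-C$ is closed and convex. By Lemma \ref{gap},
\begin{equation}\label{improve}
Z'+(\Gamma_s(Z)-\varepsilon)e\preceq Z
\end{equation}
whenever $d_H(Z,Z_0)<\varepsilon/3$.

For fixed $Z\in\mathcal Q$, the sets $Z'\in\mathcal Q$ satisfying \eqref{improve} form a convex family. Since $\mathcal Q$ is totally bounded, a finite partition of unity gives a continuous $d:\mathcal Q\to\mathcal Q$ such that \eqref{improve} holds with $Z'=d(Z)$. Lemma \ref{gap} yields
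$$\Gamma_s\big((1-t)Z+td(Z)\big)\le(1-t)\Gamma_s(Z)+t\varepsilon,\qquad t\in[0,1].$$
Thus $d(\mathcal Q)\subseteq\mathcal W^\varepsilon$, and the identity of $\mathcal W^\varepsilon$ is homotopic to $d$ within $\mathcal W^\varepsilon$. For a fixed $Z_*\in\mathcal Q$, the homotopy $d((1-t)Z+tZ_*)$ completes the contraction.
\end{proof}

\begin{theorem}\label{main}
Assume \textup{(A)}, and put $\delta_N=3c_0\,\omega_N(\cc(B))$. For every $s\in\{l,u,p\}$ and $\varepsilon\ge0$, the set $W_s^\varepsilon$ is contractible in $W_s^{\varepsilon+\delta_N}$. In particular, $E_s$ and $W_s^0$ are contractible in $W_s^{\delta_N}$.

For fixed $B$, we have $\delta_N\to0$. If $B$ is the unit ball of the Euclidean space $Y=\R^m$, then
$$\delta_N\le3c_0\kappa_m\,N^{-2/(m+1)}.$$
\end{theorem}

\begin{proof}
Put $\delta=\delta_N/3$. Theorem \ref{SF}(i), applied in $B$, gives $d_H(F(x),f(x))\le\delta$ for all $x\in K$. Theorem \ref{SF}(ii), applied in $\cc(B)$, gives maps $\sigma:\mathcal Q\to K$ and $H$.

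Let $x\in W_s^\varepsilon$. By Lemma \ref{gap}, we have $f(x)\in\mathcal W^{\varepsilon+\delta}$ and
$$\Gamma_s(F(H(x,t)))\le\Gamma_s(f(x))+2\delta\le\varepsilon+3\delta.$$
Similarly, $\sigma$ maps $\mathcal W^{\varepsilon+\delta}$ into $W_s^{\varepsilon+3\delta}$. Hence the inclusion $W_s^\varepsilon\to W_s^{\varepsilon+3\delta}$ is homotopic to $\sigma\circ f$. This map factors through $\mathcal W^{\varepsilon+\delta}$, which is contractible by Lemma \ref{relaxed}. The assertions about $\delta_N$ follow from the compactness of $\cc(B)$ and Lemma \ref{dudley}.
\end{proof}

Integral objectives, such as those of linear control problems, satisfy (A) for every $N$. For them no enlargement of the tolerance is needed.

\begin{corollary}
Let $U$ be a nonempty closed subset of a separable Banach space $X$. Let $G$ be a continuous mapping from $[0,1]\times U$ to the nonempty compact subsets of the unit ball of $\R^m$. Put
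$$K=\{x\in L^1([0,1];X):x(t)\in U\text{ a.e.}\},\qquad F(x)=\int_0^1G(t,x(t))\,dt,$$
where the integral is Aumann's. For $\varepsilon>0$ and $s\in\{l,u,p\}$, the set $O=\bigcup_{0\le\varepsilon'<\varepsilon}W_s^{\varepsilon'}$ is contractible.
\end{corollary}

\begin{proof}
Split $[0,1]$ into $N$ equal intervals $J_i$. The space $K_i$ of restrictions to $J_i$ is contractible: replace a function by a fixed constant on a growing initial segment. The mappings $F_i(x)=N\int_{J_i}G(t,x(t))\,dt$ have compact values in the unit ball and are continuous by dominated convergence. Hence (A) holds.

By Lemma \ref{gap}, the set $O$ is open, and each of its compact subsets lies in some $W_s^{\varepsilon'}$ with $\varepsilon'<\varepsilon$. Taking $N$ large in Theorem \ref{main} and its proof, we see that $O$ is nonempty and that every map of a sphere into $O$ is null-homotopic. The set $K$ is a closed decomposable subset of a separable $L^1$-space, so it is a retract of that space \cite{BC}. Thus $O$ is a metrizable absolute neighborhood retract. Such a space is contractible if it is weakly contractible \cite{Palais}.
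\end{proof}

\section{Optimality of the exponent for the $l$- and $u$-solution sets}

In this section, we construct a sphere of minimal solutions which cannot be filled by good approximate solutions. We begin with a vector problem. For single-valued objectives the three set relations coincide, and we omit the index $s$.

\begin{proposition}\label{cube}
Let $D\ge1$, $0<a\le1/8$ and $aN\ge16D$. Take $Y=\R^{2D}$ with the maximum norm, $C=\R^{2D}_+$ and $e=(1,\dots,1)$. Let $K_0=[-2,2]^D$. There is a continuous map $g:K_0\to[-3a,3a]^{2D}+[0,1]e$ such that, for the objective $f(x)=\frac1N\sum_ig(x_i)$ on $K_0^N$, the set $E$ is not contractible in $W^{D/(2N)}$.
\end{proposition}

\begin{proof}
Let $A=\{-1,1\}^D$, and put
$$h(z)=\tfrac12(|z|_\infty-1)_+,\qquad\pi(z)=\min\{1,\ 8\operatorname{dist}_\infty(z,A\cup\partial K_0)\}.$$
Define the $2D$ components of $g$ by
$$g_j^\pm(z)=a(\pm z_j+h(z))+\pi(z),\qquad j=1,\dots,D.$$
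For $x\in K_0^N$, let $\bar x$, $\bar h$ and $\bar\pi$ be the averages of $x_i$, $h(x_i)$ and $\pi(x_i)$.

\emph{Step 1: a sphere of minimal solutions.} Let $z\in\partial K_0$, and suppose that $f(x)\le f(z,\dots,z)$. Since $h$ is convex and $\frac12$-Lipschitz,
$$|\bar x-z|_\infty\le h(z)-\bar h-\bar\pi/a\le h(z)-h(\bar x)\le\tfrac12|\bar x-z|_\infty.$$
All these terms therefore vanish, and $f(x)=f(z,\dots,z)$. Hence $(z,\dots,z)\in E$.

\emph{Step 2: approximate solutions in the inner region.} Let $x\in W^{D/(2N)}$ with $|\bar x|_\infty\le1$. There is $x'\in A^N$ whose average is within $1/N$ of $\bar x$ in each coordinate. Then $f(x)-f(x')\ge(a\bar h+\bar\pi-a/N)e$, so
\begin{equation}\label{few}
a\bar h+\bar\pi\le\frac D{2N}+\frac aN<\frac DN.
\end{equation}
Put
$$\chi(z)=\sum_{b\in A}\min\{1,(2-8|z-b|_\infty)_+\}\,b,\qquad\bar\chi(x)=\frac1N\sum_i\chi(x_i).$$
The map $\chi$ takes values in $\bigcup_{b\in A}[0,b]$. If $\pi(z)<1$, there are two cases. Either $z$ is within $1/8$ of some $b\in A$ and $\chi(z)=b$, or $h(z)>7/16$ and $\chi(z)=0$. It follows that $|\chi(z)-z|_\infty\le\frac18+5(h(z)+\pi(z))$ on all of $K_0$. By \eqref{few},
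$$|\bar\chi(x)-\bar x|_\infty\le\frac18+\frac{5D}{aN}<\frac12.$$
Also by \eqref{few}, fewer than $D$ indices satisfy $\pi(x_i)=1$. Hence $\bar\chi(x)$ lies in a fixed finite union $\Theta$ of affine subspaces of dimension less than $D$.

\emph{Step 3: the obstruction.} Suppose that $E$ is contractible in $W^{D/(2N)}$. Then the map $z\mapsto(z,\dots,z)$ on $\partial K_0$ extends to a continuous map $x:K_0\to W^{D/(2N)}$. Choose a continuous $\theta:[0,\infty)\to[0,1]$ which equals $1$ on $[0,3/4]$ and $0$ on $[1,\infty)$. Define
$$\Psi(z)=\bar x(z)+\theta(|\bar x(z)|_\infty)\big(\bar\chi(x(z))-\bar x(z)\big).$$
This map is the identity on $\partial K_0$, so its range contains $K_0$ by Brouwer's theorem. Take $y\notin\Theta$ with $|y|_\infty<1/4$, and take $z$ with $\Psi(z)=y$. Step 2 gives $|\Psi(z)-\bar x(z)|_\infty<1/2$, so $|\bar x(z)|_\infty<3/4$. Then $y=\bar\chi(x(z))\in\Theta$, a contradiction.
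\end{proof}

\begin{theorem}\label{sharp}
Let $Y=\R^m$ be Euclidean, with any $C$ and $e$ as in Section 2, and let $s\in\{l,u\}$. There is $c>0$, depending only on $m$, $C$ and $e$, with the following property. For every $N$ there is a problem satisfying \textup{(A)}, with $B$ the unit ball, for which $E_s$ is not contractible in $W_s^{\varepsilon}$ when $\varepsilon=cN^{-2/(m+1)}$. The sets $K_i$ can be taken to be one cube, and the mappings $F_i$ to be one convex-valued mapping.
\end{theorem}

\begin{proof}
First take $K_i=[-1,1]$ and $F_i(t)=\{(1-|t|)e/|e|\}$. Then $E_s=\{-1,1\}^N$, and distinct points of $E_s$ cannot be joined in $W_s^\varepsilon$ if $\varepsilon<1/(N|e|)$. This settles the case $m=1$, and also any bounded range of $N$. We may therefore assume that $m\ge2$ and that $N$ is large. The constants below depend only on $m$, $C$ and $e$.

The dual cone $C^*$ has nonempty interior. For each $D\ge1$, it therefore contains unit vectors $u_1,\dots,u_{2D}$ at mutual distances greater than $2r$, where $r=c'D^{-1/(m-1)}\le1$. For $j<2D$, choose a smooth function $\psi_j$ from the unit sphere to $[0,1]$ which is supported within distance $r$ of $u_j$, satisfies $\psi_j(u_j)=1$, and has derivatives up to order two bounded by $O(r^{-2})$. Put $\psi_{2D}=1-\sum_{j<2D}\psi_j\ge0$. For $y\in\R^{2D}$, define
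$$h_y(u)=|u|+\langle u,e\rangle\sum_jy_j\psi_j(u/|u|),\qquad h_y(0)=0.$$

Both summands are positively homogeneous, so their Hessians at a unit vector $u$ annihilate $u$. On $u^\perp$, the first Hessian is the identity. The second has norm $O(|y|_\infty r^{-2})$, since the supports of $\psi_1,\dots,\psi_{2D-1}$ are disjoint. Hence there is $c''\in(0,1/8]$ such that $h_y$ is convex whenever $|y|_\infty\le3a$, where $a=c''D^{-2/(m-1)}$. Adding $t$ to every $y_j$ adds the linear function $t\langle\cdot,e\rangle$ to $h_y$.

Thus, for $y$ in the convex set $[-3a,3a]^{2D}+\R(1,\dots,1)$, the function $h_y$ is the support function of a compact convex set $Z(y)$. The map $Z$ is continuous and affine, and $Z(y+t(1,\dots,1))=Z(y)+te$. For compact convex sets, the relations $\le^u$ and $\ll^u$ mean weak and strict inequality of the support functions on $C^*\setminus\{0\}$. Since $\langle\cdot,e\rangle>0$ there and $\psi_j(u_j)=1$, we obtain
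\begin{align*}
Z(y)\le^uZ(y')&\iff y_j\le y_j'\text{ for all }j,\\
Z(y)\ll^uZ(y')&\iff y_j<y_j'\text{ for all }j.
\end{align*}
The map $y\mapsto-Z(-y)$ has the same properties for the $l$-relations.

Take $D=\lfloor(c''N/16)^{(m-1)/(m+1)}\rfloor\ge1$. Then $aN\ge16D$. With $g$ from Proposition \ref{cube}, put $F_i(z)=Z(g(z))$ if $s=u$, and $F_i(z)=-Z(-g(z))$ if $s=l$. The sets $E_s$ and $W_s^\varepsilon$ are exactly those of the vector problem. Hence $E_s$ is not contractible in $W_s^{D/(2N)}$, and $D/(2N)$ has order $N^{-2/(m+1)}$. All values lie in the ball of radius $1+2|e|$, so it remains only to divide the mappings $F_i$ by this number.
\end{proof}

\begin{remark}
Theorems \ref{main} and \ref{sharp} determine the order of the worst-case tolerance for the $l$- and $u$-relations in $\R^m$. For two criteria it is $N^{-2/3}$, and for three it is $N^{-1/2}$. We do not claim that the exponent is optimal for the $p$-relation.
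\end{remark}

\section{An application to separable vector optimization problems}

In this section, we specialize to single-valued objectives. The set $E$ is then the efficient solution set, and $W^0$ is the weakly efficient solution set.

\begin{theorem}\label{vector}
Assume \textup{(A)} with single-valued mappings $F_i$, and let $\varepsilon\ge0$.
\begin{itemize}
\item[(i)] The set $W^\varepsilon$ is contractible in $W^{\varepsilon+\delta}$ for $\delta=3c_0\,\omega_N(B)$.
\item[(ii)] If $\dim Y=m$, one may take $\delta=3c_0m\diam(B)/N$.
\item[(iii)] Let $Y=\R^m$ with the maximum norm, $C=\R^m_+$ and $e=(1,\dots,1)$. If $m\ge2$ and $N\ge64m$, there is such a problem with $\diam B\le2$ for which $E$ is not contractible in $W^{m/(6N)}$.
\end{itemize}
\end{theorem}

\begin{proof}
All members of $\mathcal Q$ are singletons, so the proof of Theorem \ref{main} applies with $B$ in place of $\cc(B)$. This gives (i). Part (ii) follows from $a_m(B)=0$. For (iii), use Proposition \ref{cube} with $D=\lfloor m/2\rfloor\ge m/3$ and $a=1/8$, and repeat one criterion if $m$ is odd.
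\end{proof}

\begin{remark}
Part (i) also applies to a continuum of criteria. Let $Y$ be the space of continuous functions on $[0,1]^d$, and let $B$ consist of the $1$-Lipschitz functions bounded by $1$. Evaluation on a grid gives $a_D(B)=O(D^{-1/d})$. The tolerance in Theorem \ref{vector} is therefore $O(N^{-1/(d+1)})$.
\end{remark}

\end{document}
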